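# Premature Stopping and Uniform Coverage of Sequential Density Estimators

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Independent observations $X_1,X_2,\dots$ are drawn from an unknown density $f$ on $\mathbb R^p$, and we want a confidence interval of prescribed length $2d$ for $f(x)$. Sequential kernel estimators were used for this purpose by Carroll [5], Stute [16] and Isogai [9], [10]. Isogai's estimator, with power bandwidths, is

$$f_0=\varphi,\qquad f_n=\Big(1-\frac an\Big)f_{n-1}+\frac{a}{nh_n^p}K\Big(\frac{x-X_n}{h_n}\Big),\qquad h_n=n^{-r/p},\tag{1.1}$$

where $0<a\le1$ and $0<r<1$. The gain $a=1$ gives the Wolverton–Wagner–Yamato estimator. Isogai starts from $\varphi=K(x)$, and we allow any $\varphi\ge0$. For fixed $n_0\ge1$ and $b>0$, sampling ends at

$$N=N(d)=\min\{n\ge n_0:\ nh_n^p\ge(b/d)^2f_n\},\tag{1.2}$$

and the interval $[f_N-d,f_N+d]$ is reported.

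Let $z>0$ and $\alpha$ be related by $\alpha=2(1-\Phi(z))$. In the range $\max\{p/(p+4),1-2a\}<r<1$ of [9], asymptotic normality of $f_N$ leads to the choice

$$b^2=\frac{a^2z^2}{2a+r-1}\int K^2.\tag{1.3}$$

Under regularity conditions, the coverage probability then tends to $1-\alpha$ as $d\to0$, for each smooth $f$ with $f(x)>0$.

This concerns one density at a time. We ask whether $1-\alpha$ is also the limit of the *smallest* coverage probability over densities with a given bound on their second derivatives. The answer depends on $a$ and $r$, and on the initial value $\varphi$, which plays no part in the normal limit.

For nonnegative even kernels with light tails, we show that the smallest coverage tends to **zero** unless

$$a=1-r,\qquad r>\frac p{p+2}.$$

A larger gain lets the rule stop prematurely, and a smaller one retains too much of a positive initial value. On this segment, under two further kernel conditions and for all sufficiently small $\alpha$, the smallest coverage tends **exactly to** $1-\alpha$ when

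$$\varphi=(1-r)\Gamma(r)\,z^2\left(\frac12\int K^2-\frac16\,\frac{\int K^3}{\int K^2}\right).\tag{1.4}$$

We also find, to leading order as $\alpha\to0$, how far $\varphi$ may deviate from (1.4). The kernel conditions hold for the Epanechnikov kernel in every dimension, and for the normal and double exponential kernels on the line.

## §2. Main results

**Condition K.** $K$ is a bounded, nonnegative, even Borel function with $\int K=1$ and $\int(\|u\|^2+\|u\|^p)K(u)\,du<\infty$.

Put $\kappa=\int K^2$ and $m_k=\kappa^{1-k}\int K^k$, and define

$$\psi(t)=\kappa\int\big(e^{tK(u)/\kappa}-1\big)du=t+\frac{t^2}2+\frac{m_3t^3}6+\frac{m_4t^4}{24}+\cdots,$$

$$\rho_K=\frac12-\frac{m_3}6,\qquad \omega^2=\frac14+\frac{m_3^2}9-\frac{m_4}{12}.$$

The positive results use a Bernstein-type inequality. The sharpest one also uses a condition that excludes lattice effects.

**Condition B.** $2(1-m_3t/3)(\psi(t)-t)\le t^2$ for all real $t$.

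**Condition D.** On some open ball, $K$ is continuously differentiable with nonzero gradient.

The Cauchy–Schwarz inequality gives $m_3\ge1$. Letting $t\to-\infty$ in Condition B gives $m_3\le3/2$, and expanding at $t=0$ gives $m_4/12\le m_3^2/9$. So under Condition B we have $1/4\le\rho_K\le1/3$ and $\omega\ge1/2$.

**Examples.** By Lemma 5 below, Condition B holds for every kernel that is concave on a compact convex set and vanishes outside it. This includes the uniform kernel and the Epanechnikov kernel $c(1-\|u\|^2)_+$. The following kernels on the line satisfy all three conditions.

| kernel | $m_3$ | $m_4$ | $\rho_K$ | $\omega^2$ |
|---|---|---|---|---|
| Epanechnikov | $15/14$ | $25/21$ | $9/28$ | $491/1764$ |
| normal | $2/\sqrt3$ | $\sqrt2$ | $1/2-1/(3\sqrt3)$ | $43/108-\sqrt2/12$ |
| double exponential | $4/3$ | $2$ | $5/18$ | $91/324$ |

**Definition 1.** For $L>0$, let $\mathcal M(L)$ be the set of twice continuously differentiable densities whose Hessian has operator norm at most $L$ everywhere. Put

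$$\gamma(d)=\inf_{f\in\mathcal M(L)}P_f\{|f_N-f(x)|\le d\}.$$

Following Li [12], we call the interval *honest* if $\liminf_{d\to0}\gamma(d)\ge1-\alpha$.

**Definition 2.** The *normalized initial value* is $\rho=\varphi/(b^2\Gamma(1-a))$, with $\rho=0$ if $a=1$.

**Remark 1.** The class $\mathcal M(L)$ is translation invariant, so for a constant $\varphi$ honesty is also uniform in $x$. Restricting the infimum to densities with $f(x)>0$ does not change it. To see this, mix $f$ with a normal density from $\mathcal M(L)$ and let the weight of the latter tend to zero. The law of $f_N$ converges in total variation because $N<\infty$ a.s., and the interval is closed.

**Theorem 1.** *Assume Condition K, and fix $a,r,b,\varphi,n_0$ and $L$. Then $\gamma(d)\to0$ as $d\to0$ unless*

$$a=1-r,\qquad r>\frac p{p+2},\qquad 0<\rho\le1.\tag{2.1}$$

When $a=1-r$, formula (1.3) becomes $b^2=a\kappa z^2$.

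**Theorem 2.** *Assume Conditions K, B and D. Let $r>p/(p+2)$, $a=1-r$ and $b^2=a\kappa z^2$. For each $\varepsilon\in(0,\omega)$ there is $\alpha_0=\alpha_0(K,r,L,\varepsilon)>0$ such that the following hold for every $\alpha\le\alpha_0$ and every $n_0$.*

(i) *If $|\rho-\rho_K|\le(\omega-\varepsilon)/z$, then $\lim_{d\to0}\gamma(d)=1-\alpha$.*

(ii) *If $|\rho-\rho_K|\ge(\omega+\varepsilon)/z$, then $\limsup_{d\to0}\gamma(d)<1-\alpha$.*

**Remark 2.** We do not compute $\alpha_0$, so we make no claim about a particular level such as 95%. Some restriction linking $\alpha$ to $L$ is necessary: with all other parameters fixed, $\limsup_{d\to0}\gamma(d)$ tends to $0$ as $L\to\infty$. This is proved after Theorem 1.

Any prescribed level can be guaranteed explicitly by enlarging $z$. For $t\ge0$ put

$$\Lambda(t)=\frac L2\sum_{j\ge1}h_j^{p+2}\int\|u\|^2\big(e^{2tK(u)/\kappa}-1\big)du,$$

which is finite when $r>p/(p+2)$.

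**Theorem 3.** *Assume Conditions K and B. Let $r>p/(p+2)$, $a=1-r$, $b^2=a\kappa z^2$ and $\rho=\rho_K$. Then for every $z>0$,*

$$\liminf_{d\to0}\gamma(d)\ge1-\big(2+e^{\Lambda(\sqrt2)}\big)e^{-z^2/2}.$$

**Corollary.** *Assume Conditions K, B and D. Fix $L$, $a$, $r$ and $\rho$ with $2a+r>1$, and let $b$ be given by (1.3). The interval is honest for all sufficiently small $\alpha$ if and only if $a=1-r$, $r>p/(p+2)$ and $\varphi$ is given by (1.4). If instead $\varphi$ is held fixed, for example at $K(x)$, honesty fails for all sufficiently small $\alpha$.*

*Proof.* By Theorem 1 we may assume $a=1-r$ and $r>p/(p+2)$. Then (1.4) is equivalent to $\rho=\rho_K$, while a fixed $\varphi$ gives $\rho\to0$ as $\alpha\to0$. Apply Theorem 2. ∎

## §3. Related stopping rules

**1. Carroll [5], Stute [16], Isogai [9], [10].** These are the closest earlier results. They establish limit theorems and asymptotic coverage for a fixed density. I know of no earlier result on the uniform coverage of (1.2).

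For fixed $f$ with $f(x)>0$, the target sample size is given by $N^{1-r}\sim b^2f(x)/d^2$. The constant (1.3) is smallest at $a=1-r$; see Mokkadem, Pelletier and Slaoui [13]. So the gain forced by honesty is also the most economical one for the given bandwidth.

The cost of honesty is the condition $r>p/(p+2)$ in place of $r>p/(p+4)$. The corresponding bandwidth $n^{-1/(p+2)}$ appears in fixed-sample estimation where the density is very small (Patschkowski and Rohde [14]).

**2. Chow and Robbins [6], Simons [15].** In estimating a mean, Chow and Robbins guard against premature stopping by adding $1/n$ to the sample variance. The initial value in (1.1) acts similarly. It also moves the centre of the interval, which is why it is constrained from both sides.

For a normal mean, Simons showed that a bounded number of extra observations gives the nominal coverage for all parameter values. Inequality (4.12) below is a result of this type for the intensity of a subordinator, obtained by shifting the estimator.

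Another common guard is to let $n_0$ grow as $d\to0$. That is a different rule, and our theorems do not concern it.

**3. Counts.** Artificial observations are known to improve Wald intervals (Agresti and Coull [1], Brown, Cai and DasGupta [3]). Frey [7] tunes such an adjustment numerically for sequential estimation of a proportion. For the uniform kernel, (1.4) amounts to adding $z^2/3$ observations. This is the leading term of the fixed-sample skewness correction of Hall [8] and Cai [4].

## §4. Proofs of the theorems

We write $c$ and $C$ for positive constants that may change from line to line. Let $w_n=\Gamma(n+1)/\Gamma(n+1-a)$. Then $(1-a/n)w_n=w_{n-1}$, and Gautschi's inequality gives $n^a\le w_n\le(n+1)^a$. Hence

$$A_n:=\frac{w_nf_n}{b^2}=\rho+\frac a{b^2}\sum_{j\le n}\frac{w_j}{j^{1-r}}K\Big(\frac{x-X_j}{h_j}\Big),\tag{4.1}$$

and $A_n$ increases to a limit $A_\infty\le\infty$.

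For even $g\ge0$ and $f\in\mathcal M(L)$, Taylor's formula gives

$$\Big|\int g(u)f(x-hu)\,du-f(x)\int g\Big|\le\frac{Lh^2}2\int\|u\|^2g(u)\,du.\tag{4.2}$$

Taking $g$ to be the indicator of the unit ball shows that $\mathcal M(L)$ is uniformly bounded. So $Ef_n$ is bounded, and $N<\infty$ a.s.

If $N>n_0$, then (1.2) and $f_N\ge(1-a/N)f_{N-1}$ give

$$f_N=(d/b)^2N^{1-r}\big(1+O(1/N)\big).\tag{4.3}$$

If $\rho>0$, then $w_NN^{1-r}\ge\rho b^4/d^2$, so $N$ exceeds a nonrandom bound that tends to infinity as $d\to0$.

**Proof of Theorem 1.** *Case 1: $\rho=0$ or $a>1-r$.* Let $f$ be the isotropic normal density centred at $x$ with $f(x)=3d$. It belongs to $\mathcal M(L)$ for small $d$.

Fix $\eta\in(0,b^2)$ and $R>0$, and put $n=\lfloor(\eta/d)^{1/(1-r)}\rfloor$. If $N\le n$, then $f_N\le\eta d/b^2<d$, and the interval misses $f(x)$. If $N>n$, then $f_n>(1+o(1))\eta d/b^2$.

The initial value contributes $\rho b^2/w_n=o(d)$ to $f_n$. The probability that $\|X_j-x\|\le Rh_j$ for some $j\le n$ is at most $C\eta R^p$. The remaining observations contribute a term of mean at most $3d\int_{\|u\|>R}K$. Therefore

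$$\limsup_{d\to0}\gamma(d)\le C\eta R^p+\frac C\eta\int_{\|u\|>R}K.$$

The integral is $o(R^{-p})$ by Condition K. Take $\eta=\epsilon R^{-p}$, let $R\to\infty$, and then let $\epsilon\to0$.

*Case 2: $\rho>0$ and $a\le1-r$.* Fix $f\in\mathcal M(L)$ with $f(x)=0$ and $f(y)\ge c\|y-x\|^2$ near $x$. By (4.1) and (4.3),

$$(f_N/d)^2\sim A_NN^{1-r-a}\quad\text{a.s.}\tag{4.4}$$

If $a<1-r$, this tends to infinity. If $a=1-r$, it tends to $A_\infty$, which exceeds 1 when $\rho>1$.

Finally let $a=1-r$ and $r\le p/(p+2)$. The summands in (4.1) are independent and bounded. Their means are eventually at least $ch_j^{p+2}$, which is not summable, so $A_\infty=\infty$ a.s. In each case the coverage probability tends to zero. ∎

To prove Remark 2, we may assume (2.1). Choose smooth compactly supported densities that vanish at $x$ and converge in $L^1$ to a normal density. Under the normal density $A_\infty=\infty$ a.s. Since each $A_m$ depends on finitely many observations, $P\{A_\infty\le1\}\to0$ along the chosen sequence. Now use (4.4).

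From here on, $a=1-r$, $r>p/(p+2)$, $b^2=a\kappa z^2$ and $\rho>0$.

Let $\nu$ be the image of the measure $\kappa\,du$ on $\{K>0\}$ under the map $K/\kappa$. Let $S$ be the driftless subordinator with Lévy measure $\nu$, so that $Ee^{tS(v)}=e^{v\psi(t)}$. It is quasi-left-continuous, and $S(v)/v\to0$ a.s. as $v\downarrow0$ (see [2]).

Call a random variable $\xi\ge0$ *admissible* if it is independent of $S$ and $Ee^{t\xi}\le e^{\Lambda(t)}$ for all $t\ge0$. For such $\xi$ and $\lambda\ge0$, put

$$H(y)=\xi+S(z^2\lambda y)-z^2(y^2-\rho),\qquad T=\inf\{y\ge0:H(y)\le0\}.$$

Then $\sqrt\rho\le T<\infty$ a.s. Also $H(T)=0$, because $H$ has no negative jumps.

**Lemma 1.** *Fix $z$ and $\rho$. Let $d\to0$ along a sequence, and let $f\in\mathcal M(L)$ vary with $d$ so that $\lambda_d=f(x)/d\to\lambda\in[0,\infty]$.*

(a) *If $\lambda=\infty$, then $z(f_N-f(x))/d$ converges in law to the standard normal distribution.*

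(b) *If $\lambda<\infty$, then along a subsequence $f_N/d\to T$ in law, for some admissible $\xi$. If $\sup f=O(d)$, then $\xi=0$.*

*Proof.* Put $e_j=w_j/j^a\in[1,1+1/j]$ and

$$\zeta_j=\frac{e_j}\kappa K\Big(\frac{x-X_j}{h_j}\Big),\qquad V_n=\sum_{j\le n}\zeta_j,\qquad y_n=\frac{dn^a}{b^2},\qquad v_n=z^2\lambda_dy_n=\frac{f(x)n^a}{a\kappa}.$$

By (4.1),

$$\frac{f_n}d=\frac{\rho+V_n/z^2}{e_ny_n},\qquad N=\min\{n\ge n_0:V_n\le z^2(e_ny_n^2-\rho)\}.\tag{4.5}$$

(a) From (4.2) and $\sum h_j^{p+2}<\infty$ we get, uniformly in $f$ as $n\to\infty$,

$$EV_n=v_n+O(1),\qquad \operatorname{Var}V_n=(1+o(1))v_n+O(1).$$

Let $n_1$ be the first $n$ with $2y_n^2\ge\rho$. Then $N\ge n_1$ and $v_{n_1}\to\infty$. Kolmogorov's inequality on the blocks $[2^in_1,2^{i+1}n_1]$ gives $\sup_{n\ge n_1}|V_n/v_n-1|\to0$ in probability. By (4.5) and (4.3), $y_N/\lambda_d\to1$ in probability.

Let $n_2$ be the first $n$ with $y_n\ge\lambda_d$. Then $N/n_2\to1$ in probability and $v_{n_2}\sim z^2\lambda_d^2$. Put $M_n=V_n-EV_n$. Kolmogorov's inequality gives $M_N-M_{n_2}=o_P(\lambda_d)$. The summands are bounded, so $M_{n_2}/(z\lambda_d)$ is asymptotically standard normal. Finally,

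$$\frac{f_N-f(x)}d=\frac{M_N/z^2+O(1)}{e_Ny_N}+O\Big(\frac{\lambda_d}N\Big).$$

The last term is $o_P(1)$, since $n_2^a\sim b^2\lambda_d/d$.

(b) Choose $m=m(d)\to\infty$ with $y_m\to0$. By (4.2), $\log Ee^{tV_m}\le\Lambda(t)+o(1)$ for $t\ge0$. So along a subsequence $V_m$ converges in law to an admissible $\xi$. If $\sup f=O(d)$, then $EV_m=O(y_m)$, so $\xi=0$.

For $t\le0$, (4.2) also gives

$$Ee^{t\zeta_j}-1=\kappa^{-1}f(x)h_j^p\,\psi(te_j)+O(h_j^{p+2}).$$

Let $n(y)$ be the last $n$ with $y_n\le y$. Summing over $j>m$ shows that $(V_{n(y)})_{y>0}$ converges to $(\xi+S(z^2\lambda y))_{y>0}$ in finite-dimensional distributions. By Skorokhod's representation at rational $y$ and monotonicity, we may assume a.s. convergence at all continuity points.

By the strong Markov property and $S(v)=o(v)$, the process $H$ is negative immediately after $T$. So (4.5) gives $\limsup y_N\le T$.

Any limit point $y^*$ of $y_N$ is positive and satisfies $H(y^*-)\le0$. Hence $T_k=\inf\{y:H(y)\le1/k\}\le y^*$ for every $k$. Quasi-left-continuity gives $T_k\uparrow T$ a.s. Thus $y_N\to T$, and (4.3) completes the proof. ∎

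Apply Lemma 1 to nearly least favourable densities. Apply it also to a fixed positive density, and to normal densities centred at $x$ with $f(x)=\lambda d$. The portmanteau theorem gives

$$\limsup_{d\to0}(1-\gamma(d))\le\max\Big\{\alpha,\ \sup_{\lambda,\xi}P\{|T-\lambda|\ge1\}\Big\},\tag{4.6}$$

$$\liminf_{d\to0}(1-\gamma(d))\ge\max\Big\{\alpha,\ \sup_{\lambda>0,\ \xi=0}P\{|T-\lambda|>1\}\Big\}.\tag{4.7}$$

It remains to study $T$. Constants below do not depend on $z$, $\lambda$, $\rho$ or the admissible $\xi$. Put

$$Q_t(y)=t(y^2-\rho)-\lambda y\psi(t).$$

Optional stopping of the exponential martingale of $S$, together with $H(T)=0$, gives $Ee^{z^2Q_t(T)}\le Ee^{t\xi}$. Hence, for every real $t$ and every Borel set $Y$,

$$P\{T\in Y\}\le Ee^{t\xi}\,\exp\big(-z^2\inf_YQ_t\big).\tag{4.8}$$

**Lemma 2.** (a) *Assume Condition B and $\rho=\rho_K$. If $y>0$ and $|y-\lambda|\ge1$, there is $t$ with the sign of $y-\lambda$ such that $Q_t(y)>1/2$. If $y\ge\lambda+1$, one can take $t\le\sqrt2$.*

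(b) *There is $\delta_0\in(0,1/2)$ such that, for $0<\rho\le1$ and $1\le|s|\le\delta_0\lambda$, the maximum $J(s)=\max_tQ_t(\lambda+s)$ is attained at a point $t(s)=s/\lambda+O(s^2/\lambda^2)$ of $[-1,1]$. Moreover,*

$$J(s)=\frac{s^2}2+\frac{\rho_Ks^3-\rho s}\lambda+\frac{R(s)}{\lambda^2},\tag{4.9}$$

*where $|R'(s)|\le C|s|^3$ and $R(\pm1)=\omega^2/2+O(|\rho-\rho_K|+1/\lambda)$.*

*Proof.* (a) The function $\psi(t)/(1+2\rho t)$ maps $(-1/(2\rho),\infty)$ onto $\mathbb R$ and has the sign of $t$. Choose $t$ at which it equals $\operatorname{sgn}(y-\lambda)/y$. Then

$$y(y-\lambda)\psi(t)\ge y|\psi(t)|=1+2\rho t.$$

Put $\chi=\psi(t)-t>0$. Using $2\rho=1-m_3/3$, we get

$$Q_t(y)-\frac12\ \ge\ \frac{1+2\rho t}2-y^2\chi\ =\ \frac{y^2}{2(1+2\rho t)}\Big\{\chi^2+t^2-2\Big(1-\frac{m_3t}3\Big)\chi\Big\}.$$

This is positive by Condition B. If $y\ge\lambda+1$, then $t+t^2/2\le\psi(t)\le1+t$, so $t\le\sqrt2$.

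(b) Near $q=0$ the function $I(q)=\sup_t\{t(1+q)-\psi(t)\}$ is analytic. The supremum is attained at $t=q+O(q^2)$, and

$$I(q)=\frac{q^2}2-\frac{m_3q^3}6+\frac{(3m_3^2-m_4)q^4}{24}+\cdots.$$

Put $\sigma=s/\lambda$ and $\eta=\rho/\lambda^2\le\sigma^2$. Then $J(s)=\lambda^2(1+\sigma)\,I\big(\sigma-\eta/(1+\sigma)\big)$, and so

$$\frac{J(s)}{\lambda^2}=\frac{\sigma^2}2+(\rho_K\sigma^3-\sigma\eta)+\Big\{\frac{\eta^2}2+\frac{m_3\sigma^2\eta}2+\Big(\frac{3m_3^2-m_4}{24}-\frac{m_3}6\Big)\sigma^4\Big\}+\cdots.$$

The omitted terms of this convergent series have degree at least five when $\eta$ is given degree two. At $s=\pm1$ and $\rho=\rho_K$, the braces equal

$$\lambda^{-4}\Big(\frac18+\frac{m_3^2}{18}-\frac{m_4}{24}\Big)=\frac{\omega^2}{2\lambda^4}.$$

Termwise differentiation gives the bound on $R'$. ∎

**Proof of Theorem 3.** We cover $\{y\ge0:|y-\lambda|\ge1\}$ by three intervals.

For $y=\lambda+1$, take $t\in(0,\sqrt2]$ from Lemma 2(a). The function $Q_t$ is convex and $Q_t(0)<0$, so $Q_t>1/2$ on $[\lambda+1,\infty)$.

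For $t=-1/(2\rho_K)$, Condition B reads $\psi(t)\le t/2$. Hence $Q_t(y)\ge1/2+|t|y(\lambda/2-y)\ge1/2$ on $[0,\lambda/2]$.

If $\lambda>2$, take $t<0$ from Lemma 2(a) for $y=\lambda-1$. Since $\psi(t)\ge t$, we have $Q_t'(y)\le t(2y-\lambda)$. Thus $Q_t>1/2$ on $[\lambda/2,\lambda-1]$.

Now use (4.8), (4.6) and $\alpha\le e^{-z^2/2}$. ∎

Theorem 2 needs more precision, since the margin below $\alpha$ disappears as $\lambda\to\infty$. The next two lemmas provide it.

Under Condition D, the inverse function theorem shows that $\nu\ge\nu_1$, where $\nu_1$ is a positive multiple of Lebesgue measure on some interval. Write $S$ as the sum of independent subordinators with Lévy measures $\nu_1$ and $\nu-\nu_1$. Let $\mathcal E(v)$ be the event that the first has at least two jumps in $[0,v]$. Then $P(\mathcal E(v)^c)\le Ce^{-cv}$.

**Lemma 3.** *The measure $P\{S(v)\in\cdot\,,\ \mathcal E(v)\}$ has a density $g_v(w)$ that is jointly continuous in $v>0$ and $w$. For $v\ge1$, $|t|\le1$ and all $w$,*

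$$g_v(w)\le\frac{e^{v\psi(t)-tw}}{\sqrt{2\pi v\psi''(t)}}\Big(1+\frac Cv\Big).$$

*Proof.* Multiply the measure by $e^{tw-v\psi(t)}$, and let $F(\eta)$ be the Fourier transform of the result. With $\phi(\eta)=\int e^{(t+i\eta)s}\nu_1(ds)$,

$$|F(\eta)|\le e^{-v\phi(0)}\big|e^{v\phi(\eta)}-1-v\phi(\eta)\big|\le v^2|\phi(\eta)|^2e^{-v(\phi(0)-|\phi(\eta)|)}.$$

Since $|\phi(\eta)|\le C/(1+|\eta|)$, Fourier inversion gives existence and continuity of the density.

Fix a small $\eta_0>0$. For $|\eta|>\eta_0$ the last bound is at most $Ce^{-cv}/\eta^2$. For $|\eta|\le\eta_0$, removing the restriction to $\mathcal E(v)$ and using $1-\cos s\ge s^2/2-s^4/24$ gives

$$|F(\eta)|\le\exp\big(-v\psi''(t)\eta^2/2+Cv\eta^4\big)+Ce^{-cv}.$$

Hence $(2\pi)^{-1}\int|F|\le(2\pi v\psi''(t))^{-1/2}(1+C/v)$. ∎

The next lemma is a one-sided form, for subordinators, of the tangent approximation known for Brownian motion (Lerche [11]). It rests on the ballot theorem of Takács [17]: if $Z$ is a nondecreasing pure-jump process on $[0,y]$ with $Z(0)=0$ and cyclically exchangeable increments, then for $k>0$,

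$$P\{Z(s)\le ks\text{ for all }s\le y\mid Z(y)\}=\big(1-Z(y)/(ky)\big)_+.$$

**Lemma 4.** *For $\lambda>0$, $y_1>0$ and every Borel set $Y\subset(y_1,\infty)$,*

$$P\{T\in Y,\ \mathcal E(z^2\lambda y_1)\}\le\int_YE\Big[\Big(z^2y+\frac{z^2\rho+\xi}y\Big)\,g_{z^2\lambda y}\big(z^2(y^2-\rho)-\xi\big)\Big]dy.\tag{4.10}$$

*Proof.* Condition on $\xi$. Write $\tilde S(y)=S(z^2\lambda y)$ and $\ell(y)=z^2(y^2-\rho)-\xi$. Let $y\ge y_1$, $y'=y+\Delta$ and $\epsilon>0$, and put

$$G=\{T>y,\ \tilde S(y)\le\ell(y')\}\cap\mathcal E(z^2\lambda y_1),$$

$$G'=\{\tilde S(y')-\tilde S(y'-s)\le\epsilon s\text{ for }0\le s\le\Delta\}.$$

The event $G$ contains $\{y<T\le y'\}\cap\mathcal E(z^2\lambda y_1)$ and is independent of $G'$. The probability of $G'$ does not depend on $y$ and tends to 1 as $\Delta\to0$.

On $G\cap G'$ we have $\ell(y)<\tilde S(y')\le\ell(y')+\epsilon\Delta$. Convexity of $\ell$ also gives

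$$\tilde S(y')-\tilde S(y'-s)\le(\ell'(y')+\epsilon)s\qquad(0\le s\le y').$$

Conditioning on $\mathcal E(z^2\lambda y')$ preserves cyclic exchangeability. The ballot theorem for the reversed process therefore yields

$$P(G)P(G')\le\int_{\ell(y)}^{\ell(y')+\epsilon\Delta}\Big(1-\frac w{(\ell'(y')+\epsilon)y'}\Big)_+g_{z^2\lambda y'}(w)\,dw.$$

Sum over a partition of a bounded interval, let $\Delta\to0$, and then let $\epsilon\to0$. By continuity of $g$, the sum tends to the integral of

$$\big(\ell'(y)-\ell(y)/y\big)\,g_{z^2\lambda y}(\ell(y)).\tag{4.11}$$

The resulting inequality extends from intervals to Borel sets. Averaging (4.11) over $\xi$ gives (4.10). ∎

**Proof of Theorem 2(i).** Write $\rho=\rho_K+\tau/z$ with $|\tau|\le\omega-\varepsilon$. Take $z\ge1$ so large that $1/9\le\rho\le1$; then $T\ge1/3$. By (4.6) and (4.7), it suffices to show that, for all large $z$,

$$P\{|T-\lambda|\ge1\}\le\alpha\quad\text{for every }\lambda\ge0\text{ and every admissible }\xi.\tag{4.12}$$

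We choose a small $\delta\le\delta_0$, then a large $\lambda_0$, and finally a lower bound for $z$.

*Step 1: $\lambda\ge\lambda_0$, central part.* Let $\mathcal E=\mathcal E(z^2\lambda^2/2)$, and let $y=\lambda+s$ with $1\le|s|\le\delta\lambda$. Apply Lemma 3 with $t=t(s)$. The integrand in (4.10) is at most

$$\frac z{\sqrt{2\pi}}\sqrt{\frac y{\lambda\psi''(t)}}\;Ee^{t\xi}\,e^{-z^2J(s)}\Big(1+\frac C{\lambda^2}\Big)\le\frac z{\sqrt{2\pi}}\exp\Big\{-z^2J(s)+\frac{\beta s}\lambda+\frac{Cs^2}{\lambda^2}\Big\},$$

where $\beta=E\xi+(1-m_3)/2$ is bounded.

Now let $s\ge1$, and put $U=z^2(s^2-1)$ and $R_0=\min R(\pm1)$. Then $s^2\le1+U$ and

$$z^2(\rho_Ks^3-\rho s)=-\tau z+O(sU),\qquad z^2R(\pm s)\ge z^2R_0-Cs^2U.$$

The terms of order $1/\lambda$ in the exponent are odd in $s$. By (4.9), the integrands at $\lambda+s$ and $\lambda-s$ therefore sum to at most

$$\frac{2z}{\sqrt{2\pi}}\,e^{-z^2s^2/2}\,e^{-z^2R_0/\lambda^2}\cosh\Big(\frac{\tau z}\lambda+q\Big)\exp\Big\{\frac{Cs^2(1+U)}{\lambda^2}\Big\},$$

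where $|q|\le Cs(1+U)/\lambda$. The constants so far do not depend on $\delta$.

We use the elementary inequality

$$\cosh(k+q)\le e^{k^2/2}\big\{1+(q^2+|kq|)e^{|q|}\big\}.$$

Since $s/\lambda\le\delta$, for small $\delta$ the product of the last two factors above is at most

$$e^{\tau^2z^2/(2\lambda^2)}\big(1+Cz\lambda^{-2}e^{U/4}\big).$$

The integral of $2z(2\pi)^{-1/2}e^{-z^2s^2/2}$ over $s\ge1$ is exactly $\alpha$. With the extra factor $e^{U/4}$ it is at most $C\alpha$, by Mills' ratio. Hence

$$P\{1\le|T-\lambda|\le\delta\lambda,\ \mathcal E\}\le\alpha\exp\Big\{-\frac{(R_0-\tau^2/2)z^2-Cz}{\lambda^2}\Big\}.$$

By Lemma 2(b), $R_0-\tau^2/2$ is bounded below by a positive constant once $\lambda_0$ and $z$ are large. For large $z$, the right side is thus at most $\alpha e^{-2/\lambda^2}$.

*Step 2: $\lambda\ge\lambda_0$, tails.* We have $\psi(-\delta)\le-\delta+\delta^2/2$, and Condition B gives $\psi(\delta)\le\delta+2\delta^2/3$. Therefore

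$$Q_{-\delta}(y)\ge\delta^2\lambda/6\ \ \text{on }[1/3,(1-\delta)\lambda],\qquad Q_\delta(y)\ge\delta^2\lambda^2/3-\delta\ \ \text{on }[(1+\delta)\lambda,\infty).$$

By (4.8) and $\alpha\ge ce^{-z^2}$, for large $\lambda_0$ and all $z\ge1$,

$$P\{|T-\lambda|>\delta\lambda\}+P(\mathcal E^c)\le Ce^{-c\delta^2\lambda z^2}\le\alpha/\lambda^2.$$

Since $e^{-2/\lambda^2}+\lambda^{-2}\le1$ for $\lambda\ge2$, this proves (4.12) for $\lambda\ge\lambda_0$.

*Step 3: $\lambda\le\lambda_0$.* Choose $y_0$ such that $Q_1\ge1$ on $[y_0,\infty)$ whenever $\lambda\le\lambda_0$ and $\rho\le1$. The set

$$\{(\lambda,y):\ 0\le\lambda\le\lambda_0,\ 1/3\le y\le y_0,\ |y-\lambda|\ge1\}$$

is compact. By Lemma 2(a), there are $\eta\in(0,1/2)$ and finitely many $t_i$ such that $\max_iQ_{t_i}(y)\ge1/2+2\eta$ on this set when $\rho=\rho_K$.

For $\rho=\rho_K+\tau/z$ and large $z$, the maximum is still at least $1/2+\eta$. By (4.8), the probability in (4.12) is at most $Ce^{-(1/2+\eta)z^2}$. This is less than $\alpha$ for large $z$. ∎

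**Proof of Theorem 2(ii).** By Theorem 1 we may assume $0<\rho\le1$. Choose $u>0$ so small that

$$\cosh(u)\exp\Big\{-\frac{\omega^2u^2}{2(\omega+\varepsilon)^2}\Big\}>1.\tag{4.13}$$

Take $\xi=0$ and $\lambda=z^2|\rho-\rho_K|/u$, so that $\lambda\ge(\omega+\varepsilon)z/u$. All limits below are as $z\to\infty$, uniformly in $\rho$. Put $y_\pm=\lambda\pm1$ and

$$F_-=\{H(y_-)<0\},\qquad F_+=\{H(y_+)>\sqrt\lambda,\ \ H>0\text{ on }[y_-,y_+]\}.$$

These events are disjoint. Each implies $|T-\lambda|>1$, because $H(T)=0$.

Let $t_\pm=t(\pm1)\sim\pm1/\lambda$, and let $P_\pm$ be the law under which $S$ has Lévy measure $e^{t_\pm s}\nu(ds)$. Then

$$P(F_\pm)=e^{-z^2J(\pm1)}\,E_\pm\big[e^{-t_\pm H(y_\pm)};F_\pm\big].$$

Under $P_\pm$, the variable $H(y_\pm)$ has mean zero and standard deviation $(1+o(1))z\lambda$. By the Berry–Esseen theorem, its distribution function is within $O(1/(z\lambda))$ of the corresponding normal one.

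For a small fixed $c$ and large $z$, we have $\lambda(\psi(t_++c)-\psi(t_+))\le2cy_-$. So $e^{cH}$ is a $P_+$-supermartingale on $[y_-,y_+]$. Starting it at the first time in this interval at which $H\le0$, we obtain

$$P_+\big(\{H(y_+)>\sqrt\lambda\}\setminus F_+\big)\le e^{-c\sqrt\lambda}=o(1/z).$$

Up to $o(1/z)$, each of the two expectations is thus the mean of a function of $H(y_\pm)$ with total variation at most 2. Replacing $H(y_\pm)$ by a normal variable and using $t_+\sqrt\lambda\to0$, we find that both equal $(1+o(1))/(z\sqrt{2\pi})$.

By (4.9),

$$z^2J(\pm1)=\frac{z^2}2\pm u\operatorname{sgn}(\rho_K-\rho)+\frac{\omega^2z^2}{2\lambda^2}+o(1).$$

Since $\alpha\sim2e^{-z^2/2}/(z\sqrt{2\pi})$, the lower limit of $(P(F_-)+P(F_+))/\alpha$ is at least the left side of (4.13). The assertion follows from (4.7). ∎

It remains to verify the examples.

**Lemma 5.** *Under Condition K, Condition B holds in each of the following cases.*

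(a) *$K$ is concave on a compact convex set and vanishes outside it.*

(b) *$m_3<3/2$, and $\nu$ has a density that is log-convex on an interval $(0,\bar s)$ and zero beyond it.*

*Case (b) includes the normal and double exponential kernels on the line.*

*Proof.* The function $q(w)=2\int(s-w)_+\nu(ds)$, $w\ge0$, is a probability density with bounded support. Its mean is $\mu=m_3/3$, and $q(0)=2$. Moreover,

$$\psi(t)-t=\frac{t^2}2\int_0^\infty e^{tw}q(w)\,dw.$$

Let $D(w)=q(w)-\mu^{-1}e^{-w/\mu}$, so that $\int D=\int wD=0$. Suppose that $D\ge0$ on a bounded interval and $D\le0$ outside it. Subtracting from $e^{tw}$ its chord over that interval shows that $\int e^{tw}q\le(1-\mu t)^{-1}$ for $t<1/\mu$. This gives Condition B, which is trivial for $t\ge1/\mu$. So it suffices to establish this sign pattern.

In case (a), $q(w)$ is proportional to the volume of the part of the convex body under the graph of $K/\kappa$ that lies above height $w$. It is log-concave by Prékopa's theorem, so $\{D\ge0\}$ is an interval.

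In case (b), $D''=2\nu'-\mu^{-3}e^{-w/\mu}$ changes sign at most three times. Since $D$ and $D'$ vanish at infinity, Rolle's theorem gives the same bound for $D$. But $D$ is negative at $0$ and near infinity, so it changes sign exactly twice.

For the double exponential kernel, $\nu'(s)\propto1/s$ and $m_3=4/3$. For the normal kernel, $m_3=2/\sqrt3$ and $\nu'(s)\propto s^{-1}l^{-1/2}$ with $l=\log(\bar s/s)$. In this case

$$s^2(\log\nu')''=1-\frac1{2l}+\frac1{2l^2}>0.\qquad∎$$
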